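# Can the Newton Proposal Tunnel? Energy and Entropy Barriers in Discrete Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton proposal flips many coordinates at once, guided only by the effect of flipping each one alone. Proposals of this kind are known to gain polynomial factors over single-site samplers on easy targets. In this paper, we ask whether the Metropolis-adjusted Newton algorithm (MANA) can do more and cross a bottleneck that traps Gibbs sampling. We first prove that it cannot when the step size is below a dimension-free threshold: its speedup in dimension $d$ is then at most $4d$, at every temperature. For second-order modular energies, we show that no step size helps against an energy barrier, a property that fails for cubic energies. Nevertheless, MANA can cross entropy barriers. We construct second-order modular facility location models on which, from all but a vanishing fraction of the probability mass, MANA mixes in $d^3$ steps while Gibbs sampling needs $\exp(\Omega(d^{1/7}\log d))$.

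## 1 INTRODUCTION

Discrete distributions are often hard to sample because their mass lies in several regions joined by bottlenecks. A Gibbs sampler changes one coordinate at a time, so it must pass through every bottleneck. A sampler that changes many coordinates might jump over one. We call such a jump *tunneling*.

Xiang et al. (2023) introduced the Newton proposal, which flips all coordinates independently with probabilities set by first-order finite differences. They analyzed it for second-order modular energies and found it faster than Gibbs sampling on facility location. Their efficiency theorem bounds how much MANA can lose against an ideal locally balanced proposal. It leaves open how much MANA can gain against Gibbs sampling.

The size of this gain matters. A Newton step uses order $d$ energy evaluations, so a speedup of order $d$ only recovers its cost. A superpolynomial speedup would make a hard problem easy. It is not obvious which to expect, since the proposal makes long moves but sees only the immediate neighbors of the current state.

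We show that the answer depends on the step size, the order of the energy, and the kind of barrier (Table 1). Our contributions are as follows:

- We prove that small step sizes never tunnel. The threshold depends only on a measure $W$ of interaction strength and is optimal up to a constant factor.
- We prove that on second-order modular targets the speedup is bounded independently of the couplings and the step size. A cubic energy on five bits shows that this is special to second order.
- We construct facility location models on which MANA tunnels at any fixed step size. To our knowledge, this is the first proved superpolynomial advantage of the Newton or discrete Langevin proposal over Gibbs sampling.

**Table 1:** Largest possible speedup $\Gamma$ of MANA over Gibbs sampling, as defined in Section 3.

| Step size | Second-order modular energies | General energies |
|---|---|---|
| $\alpha\le 1/(11W+5)$ | $\Theta(d)$ | $\Theta(d)$ |
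| Any fixed $\alpha$ | $e^{\Theta(d)}$ | Unbounded, already for $d=5$ |

## 2 RELATED WORK

**Informed Proposals.** The Newton proposal builds on locally balanced proposals (Zanella, 2020), Gibbs-with-gradients (Grathwohl et al., 2021) and the discrete Langevin proposal (Zhang et al., 2022). It equals the last of these applied to the multilinear extension, so our results also cover that sampler. Pynadath et al. (2024) observed that such samplers get trapped in modes, and proposed cyclical step sizes as a remedy.

**Speedups over Single-Site Samplers.** Sun et al. (2022) obtained a gain of order $d^{2/3}$ for path-based locally balanced proposals on product targets. Gissler et al. (2026) proved contraction of discrete Langevin samplers under weak interactions, and reported gains over Gibbs sampling in small multimodal experiments. Lee (2023) showed that exactly resampling $k$ random coordinates gains a factor $\Omega(k)$. Pozza and Zanella (2024) bounded the gain from choosing among several proposals. None of these results decides whether a factorized proposal can cross a bottleneck.

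**Parallel Dynamics at Low Temperature.** Dai Pra et al. (2015) found a parallel chain that mixes quickly on the two-dimensional Ising model at very low temperature. It is irreversible, uses asymmetric interactions, and only approximates the target, whereas MANA is reversible and exact. Our construction uses the classical fact that parallel updates can oscillate with period two (Goles and Olivos, 1980).

**Proof Techniques.** Theorem 1 decomposes the target into weakly dependent measures, in the style of Eldan et al. (2022) and Chen and Eldan (2022). Theorem 2 uses comparison by paths (Diaconis and Saloff-Coste, 1993).

## 3 PRELIMINARY

The target is $\pi(x)\propto e^{U(x)}$ on $\{0,1\}^d$. We write $x^i$ for $x$ with coordinate $i$ flipped.

**Finite Differences.** Let $\partial_i f(x)$ be the value of $f$ at $x_i=1$ minus its value at $x_i=0$. Define

$$W_{ij}=\max_x|\partial_i\partial_jU|,\qquad W_{ijl}=\max_x|\partial_i\partial_j\partial_lU|,\qquad W=\max_i\Big(\sum_jW_{ij}+\sum_{j,l}W_{ijl}\Big).$$

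We call $U$ *second-order modular* if it is a polynomial of degree at most two. These are the Ising energies, with arbitrary couplings and fields.

**Newton Proposal.** For a step size $\alpha>0$, put $\varepsilon=e^{-1/(2\alpha)}$. The proposal $q(x,\cdot)$ flips each coordinate independently, with odds and probability

$$r_i(x)=\varepsilon\, e^{(U(x^i)-U(x))/2},\qquad p_i(x)=\frac{r_i(x)}{1+r_i(x)}.$$

MANA adds a Metropolis–Hastings step. Its stationary flow between distinct states is

$$Q(x,y)=\min\{\pi(x)q(x,y),\ \pi(y)q(y,x)\}.$$

**Speedup.** The Dirichlet forms of MANA and of random-scan Gibbs sampling are

$$\mathcal E_N(f)=\frac12\sum_{x,y}Q(x,y)\,(f(x)-f(y))^2,$$

$$\mathcal E_G(f)=\frac1d\sum_i\mathbb E_\pi\mathrm{Var}(f\mid x_{-i})=\frac1d\sum_{\{z,z'\}}\frac{\pi(z)\pi(z')}{\pi(z)+\pi(z')}\,(f(z)-f(z'))^2,$$

where the last sum runs over the edges of the cube. The *speedup* is

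$$\Gamma(U,\alpha)=\sup_{f\text{ nonconstant}}\frac{\mathcal E_N(f)}{\mathcal E_G(f)}.$$

The spectral gap of MANA is at most $\Gamma$ times that of Gibbs sampling. Taking $f$ to be an indicator gives the same bound for the flow out of every set. Hence a polynomial bound on $\Gamma$ rules out tunneling.

## 4 WHEN THE NEWTON PROPOSAL CANNOT TUNNEL

We give one obstruction in terms of the step size and one in terms of the order of the energy. The theorems are proved in the appendix.

### 4.1 Small Step Sizes

**Theorem 1.** For every energy $U$, if $\alpha\le 1/(11W+5)$, then $\Gamma(U,\alpha)\le 4d$.

The theorem allows arbitrary external fields and does not require $W$ to be small, so it applies in slowly mixing phases. It also allows long moves. If $W$ and the first differences are bounded, the proposal at the threshold flips a constant fraction of all coordinates.

**Remark.** The order $d$ is attained. For $U=0$, the function $f(x)=x_1$ gives $\Gamma\ge 2d\varepsilon/(1+\varepsilon)$.

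### 4.2 Energy Barriers of Second-Order Modular Functions

**Theorem 2.** Let $U$ be second-order modular and let $\alpha>0$. Any two states $x\ne y$ are joined by a shortest path in the cube on which every state $z$ satisfies $\pi(z)\ge Q(x,y)$. Consequently,

$$\Gamma(U,\alpha)\le d^2\,3^d.$$

This bound does not involve the coefficients of $U$. For the target $e^{\beta U}$ with $\beta\to\infty$, the relaxation time of MANA therefore grows at an exponential rate at least as large as that of Gibbs sampling. This holds however $\alpha$ is tuned to $\beta$.

**Example.** On five bits, let $a=x_1+x_2$ and $b=x_3+x_4+x_5$. Take $U=\beta\phi$, where $\phi$ is the cubic

$$\phi=9\binom a2-ab-\binom b2-8b\binom a2+6a\binom b2-12\binom b3 .$$

| $\phi$ | $b=0$ | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|---|
| $a=0$ | 0 | 0 | −1 | −15 |
| $a=1$ | 0 | −1 | 3 | 0 |
| $a=2$ | 9 | −1 | 0 | 0 |

Let $f$ be the indicator of the seven states with $b=0$ or $(a,b)=(0,1)$. Every edge leaving this set ends where $\phi=-1$, so $\mathcal E_G(f)\le 7e^{-\beta}\pi(\mathbf 0)$. All first differences vanish at $\mathbf 0$ and $\mathbf 1$, so $\mathcal E_N(f)\ge Q(\mathbf 0,\mathbf 1)\ge(\varepsilon/2)^5\pi(\mathbf 0)$. Thus

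$$\Gamma\ge \tfrac1{224}\,e^{\beta-5/(2\alpha)}.$$

Fixing $\alpha$ shows that Theorem 2 fails at third order. Taking $\alpha=5/\beta$ and noting that $W=O(\beta)$ shows that the threshold in Theorem 1 is optimal up to a constant factor.

## 5 TUNNELING IN A FACILITY LOCATION MODEL

Theorem 2 routes each Newton move through states of high probability. However, many moves may have to share the same few states. Such a bottleneck is caused by entropy, and we now show that MANA can cross one.

### 5.1 The Model

Let $m\ge1$, let $k$ be a large odd integer, and put $n=k^6$. There are $m$ *left* groups and $m$ *right* groups. Each group consists of $n$ pairs of bits $(u_p,v_p)$, so $d=4mn$. A pair is a *defect* if $u_p=v_p$. For a group $g$, define

$$D_g=\sum_{p\in g}(u_p+v_p-1)^2,\qquad C_g=\sum_{p\in g}(u_p-v_p),\qquad s_g=\pm\sum_{p\in g}(u_p+v_p-1),$$

with the sign $+$ on the left and $-$ on the right. Thus $D_g$ counts the defects. The energy is $U_{m,k}=-(\log k)H$, where

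$$H=8\sum_gD_g+3\sum_gC_g^2+\frac3m\sum_{g\text{ left}}\ \sum_{h\text{ right}}(s_g-s_h)^2. \tag{1}$$

Let $T_L$ and $T_R$ be the sums of $s_g$ over the two sides, and let $T=T_L+T_R$. The last term of (1) equals

$$3\sum_gs_g^2-\frac6mT_LT_R. \tag{2}$$

Every product of two distinct bits has a nonnegative coefficient in each of $D_g$, $C_g^2+s_g^2$ and $-T_LT_R$. So $U_{m,k}$ is submodular as well as second-order modular. Since $-x_ix_j=\max(x_i,x_j)-x_i-x_j$, we can write it, up to a constant, as

$$\sum_{i<j}c_{ij}\max(x_i,x_j)+\sum_ic_ix_i-\lambda\sum_ix_i,\qquad c_{ij},c_i,\lambda\ge0 .$$

This is a facility location energy in which each customer values at most two facilities.

### 5.2 The Tunneling Move

Let $\Omega_\pm$ be the set of states in which every group has $D_g=1$, $C_g=0$ and $s_g=\pm1$. The target is constant on $\Omega=\Omega_+\cup\Omega_-$. For $x\in\Omega$, call the $4m$ bits in the defects *active*.

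Flipping one bit of $x$ raises the second and third terms of (1) by $3$ each. It lowers the first term by $8$ if the bit is active, and raises it by $8$ otherwise. Therefore

$$r_i(x)=\varepsilon k\ \text{ for active bits},\qquad r_i(x)=\varepsilon k^{-7}\ \text{ for all others}. \tag{3}$$

Removing a defect multiplies the probability of a state by $k^2$. It also erases the position of the defect, for which there are order $k^6$ choices, so typical states keep their defects. The Newton proposal sees only the factor $k^2$. Each bit of a defect tries to remove it, both bits flip, and the defect reappears with the opposite sign.

This happens in all groups at once. Let $x^*$ be $x$ with all active bits flipped. The map $x\mapsto x^*$ exchanges $\Omega_+$ and $\Omega_-$, and (3) gives

$$q_*:=q(x,x^*)\ge\Big(1+\frac1{\varepsilon k}\Big)^{-4m}\big(1+\varepsilon k^{-7}\big)^{-4mk^6}\ge e^{-8m/(\varepsilon k)}. \tag{4}$$

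The value $q_*$ is the same for all $x\in\Omega$, so this move is always accepted.

### 5.3 Speedup and Mixing Time

**Theorem 3.** Fix $\alpha>0$. For every sufficiently large odd $k$ and every $m\ge1$,

$$\Gamma(U_{m,k},\alpha)\ge(k/2)^m.$$

With $k$ fixed, $W$ stays bounded and the speedup is exponential in $d$. Adding coordinates on which $U$ does not depend cannot decrease $\Gamma$. Together with Theorem 2, this gives the entry $e^{\Theta(d)}$ of Table 1.

Letting $k$ grow with $m$ turns this speedup into a separation of mixing times.

**Theorem 4.** Fix $\alpha>0$ and take $m=k$, so that $d=4k^7$. For sufficiently large odd $k$, the following hold.

1. $\pi(\Omega)\ge1-O(1/k)$.
2. For every $x\in\Omega$ and every $t\ge d^3$, the MANA kernel satisfies $\|P_N^t(x,\cdot)-\pi\|_{TV}=O(1/k)$.
3. For every $x\in\Omega$ and every $t$, the Gibbs kernel satisfies $\|P_G^t(x,\cdot)-\pi\|_{TV}\ge\frac12-t\,k^{-k}$. Averaged over $x\in\Omega$, this bound holds for every $\pi$-stationary chain that changes at most $k$ coordinates per step.

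Part 3 includes Gibbs-with-gradients and all single-flip locally balanced samplers.

**Remark.** Theorem 4 concerns typical starting states. It makes no claim about starts outside $\Omega$, and so it does not bound the spectral gap of MANA. We do not know whether the ratio of the two spectral gaps can be superpolynomial for a second-order modular energy.

## 6 CONCLUSION

We determined when the long moves of the Newton proposal can be worth more than polynomially many Gibbs updates. Below a step size of order $1/(1+W)$, a MANA step is worth at most four Gibbs sweeps. At larger step sizes, MANA can cross energy barriers of cubic functions, but never those of second-order modular functions. It can still cross their entropy barriers, and this gives a superpolynomial advantage within the facility location family. Our instances are built for this purpose. Whether the mechanism occurs in models fitted to data remains open.

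## A Proof of Theorem 1

We condition on a random midpoint of the proposed move and show that the conditional law of the current state is weakly dependent.

### A.1 Definitions

For a positive distribution $\mu$ on the cube, let

$$\gamma_{ij}=\max_x\big|\mu(x_i=1\mid x_{-i})-\mu(x_i=1\mid (x^j)_{-i})\big|.$$

We use the Poincaré inequality under Dobrushin's condition (Wu, 2006): if $\sum_j\gamma_{ij}\le\frac12$ for all $i$, then

$$\mathrm{Var}_\mu(f)\le2\sum_i\mathbb E_\mu\mathrm{Var}_\mu(f\mid x_{-i}). \tag{5}$$

Put $h=\frac32W+1$. The function $\partial_iU$ varies by at most $W$ over the cube. Call $i$ *soft* if $|\partial_iU|\le h$ somewhere, in which case $|\partial_iU|\le h+W$ everywhere. Otherwise call $i$ *hard*. For hard $i$, the function $\partial_iU$ has constant sign and absolute value above $h$.

### A.2 Conditioning on a Midpoint

Draw $X\sim\pi$ and $Y\sim q(X,\cdot)$. For each soft $l$, let $\omega_l$ be $X_l$ or $Y_l$ according to an independent fair coin. The conditional law $\kappa(\omega\mid x,y)$ is symmetric in $x$ and $y$.

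Let $\bar f(\omega)=\mathbb E[f(X)\mid\omega]$. We have

$$(f(x)-f(y))^2\le2(f(x)-\bar f(\omega))^2+2(f(y)-\bar f(\omega))^2.$$

Using the symmetry of $Q\kappa$ and then $Q(x,y)\le\pi(x)q(x,y)$, we get

$$\mathcal E_N(f)\le2\sum_{x,y,\omega}Q(x,y)\kappa(\omega\mid x,y)(f(x)-\bar f(\omega))^2\le2\,\mathbb E\,\mathrm{Var}(f(X)\mid\omega). \tag{6}$$

Given $X=x$, the bits $\omega_l$ are independent and differ from $x_l$ with probability $p_l(x)/2$. Hence the law of $X$ given $\omega$ has energy

$$V=U+\sum_{l\text{ soft}}\psi_l,\qquad \psi_l(x)=\begin{cases}\log(p_l(x)/2),&x_l\ne\omega_l,\\ \log(1-p_l(x)/2),&x_l=\omega_l.\end{cases}$$

### A.3 Bounds on Finite Differences

Let $\sigma$ be the logistic function. Both $\log\sigma(t)$ and

$$\log(1-\sigma(t)/2)=\log(2+e^t)-\log(1+e^t)-\log2$$

have first derivative at most $1$ and second derivative at most $1/4$ in absolute value. Also $p_l=\sigma\big((1-2x_l)\partial_lU/2-1/(2\alpha)\big)$. So for fixed $x_l$, the term $\psi_l$ is a function of $\partial_lU$ whose first two derivatives are bounded by $1/2$ and $1/16$. For distinct $i,j,l$, this gives

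$$|\partial_i\psi_l|\le\tfrac12W_{il},\qquad|\partial_i\partial_l\psi_l|\le W_{il},\qquad|\partial_i\partial_j\psi_l|\le\tfrac12W_{ijl}+\tfrac1{16}W_{il}W_{jl}.$$

Summing these bounds yields

$$\sum_j\max_x|\partial_i\partial_jV|\le3W+W^2/16. \tag{7}$$

Next we show that $\partial_iV$ has constant sign and that $|\partial_iV|\ge W+1$. The terms $\psi_l$ with $l\neq i$ contribute at most $W/2$ to $|\partial_iV|$. For hard $i$, the claim follows from $h-W/2=W+1$.

For soft $i$, take $x$ with $x_i\ne\omega_i$. Flipping $x_i$ raises $\psi_i$ from at most $\log(r_i(x)/2)$ to at least $\log(1/2)$. The increase is at least $1/(2\alpha)-(h+W)/2$. So $V$ increases by at least

$$\frac1{2\alpha}-\frac32(h+W)-\frac W2=\frac1{2\alpha}-\frac{17}4W-\frac32\ge W+1,$$

where we used $1/\alpha\ge11W+5$.

### A.4 Conclusion

Under $e^V$, the conditional probability of $x_i=1$ is $\sigma(\partial_iV)$. Since $\sigma'(t)\le e^{-|t|}$, inequality (7) gives

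$$\sum_j\gamma_{ij}\le e^{-W-1}\Big(3W+\frac{W^2}{16}\Big)\le\frac3{e^2}+\frac1{4e^3}<\frac12 .$$

Thus (5) applies for every $\omega$. Extra conditioning cannot increase an expected conditional variance, so (6) yields

$$\mathcal E_N(f)\le4\sum_i\mathbb E\,\mathrm{Var}(f(X)\mid X_{-i},\omega)\le4\sum_i\mathbb E\,\mathrm{Var}(f(X)\mid X_{-i})=4d\,\mathcal E_G(f).\qquad\blacksquare$$

## B Proof of Theorem 2

**(1) Construction of the path.** Normalize $U=\log\pi$ and put $c=\log Q(x,y)$. Let $I$ be the set of coordinates on which $x$ and $y$ differ. For $S\subseteq I$, let $F(S)$ be the energy of $y$ with the coordinates in $S$ flipped. The Newton series at $y$ stops at second order:

$$F(S)=U(y)+\sum_{i\in S}\delta_i+\sum_{\{i,j\}\subseteq S}J_{ij},\qquad \delta_i=U(y^i)-U(y).$$

Define $G(S)=U(y)+\frac12\sum_{i\in S}\delta_i$. Proposing $x$ from $y$ requires flipping all of $S$, so

$$q(y,x)\le\prod_{i\in S}p_i(y)\le\prod_{i\in S}e^{\delta_i/2}.$$

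Hence $G(S)\ge c$ for every $S\subseteq I$. Also $F(I)=U(x)\ge c$ and $F(\emptyset)=U(y)\ge c$.

Let $|S|=s\ge2$. Deleting a uniformly random element of $S$ keeps each linear term with probability $1-1/s$ and each quadratic term with probability $1-2/s$. Therefore

$$\frac1s\sum_{i\in S}F(S\setminus\{i\})=\Big(1-\frac2s\Big)F(S)+\frac2s\,G(S).$$

The right side is a convex combination. So if $F(S)\ge c$, some $i\in S$ has $F(S\setminus\{i\})\ge c$. Starting from $I$, we delete elements in this way until one remains, and then delete the last one. This gives the required path.

**(2) Comparison.** Fix one such path for each unordered pair $\{x,y\}$. It has at most $d$ edges, and each of its edges $\{z,z'\}$ satisfies

$$Q(x,y)\le\min\{\pi(z),\pi(z')\}\le\frac{2\pi(z)\pi(z')}{\pi(z)+\pi(z')}.$$

An edge in direction $i$ lies on at most $3^{d-1}$ of these paths. Indeed, order the pair so that $x_i=0$ and $y_i=1$. For each $j\ne i$, at least one of $x_j,y_j$ must equal $z_j$, which leaves three choices. Applying Cauchy–Schwarz along each path gives $\mathcal E_N(f)\le2d^2\,3^{d-1}\mathcal E_G(f)$. $\blacksquare$

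## C Proofs of Theorems 3 and 4

### C.1 Weights of a Single Group

Give each configuration of a group the weight $k^{-8D_g-3C_g^2}$, and let $N=\binom{n-1}{(n-1)/2}$. There are four types of configuration. The constants in $O(\cdot)$ below are absolute.

- **Regular, of sign $+1$ or $-1$:** $D_g=1$ and $C_g=0$, with sign $s_g$. Each sign has total weight $w=nNk^{-8}=Nk^{-2}$.
- **Blank:** $D_g=0$. Then $s_g=0$, and $C_g$ is odd because $n$ is odd. Each value of $C_g$ is taken by at most $2N$ configurations. The total weight is $O(Nk^{-3})=O(w/k)$.
- **Other.** For $j\ge1$, at most $(2n)^jN$ configurations have $D_g=j$ and a given value of $C_g$. Those with $D_g=1$ and $C_g\ne0$ have total weight $O(wk^{-3})$. Those with $D_g\ge2$ have total weight $O(N)\sum_{j\ge2}(2k^{-2})^j=O(wk^{-2})$.

The weight $k^{-H}$ of a full state is the product of its group weights and the coupling factor

$$\prod_{g\text{ left}}\ \prod_{h\text{ right}}k^{-3(s_g-s_h)^2/m}\le1.$$

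Each of $\Omega_+$ and $\Omega_-$ has total weight $w^{2m}$.

### C.2 The Bottleneck

Let $B=\{|T|\le m/2\}$. Since $T_LT_R\le T^2/4$, expression (2) is at least $3\sum_gs_g^2-3m/8$ on $B$. So the total weight of $B$ is at most

$$k^{3m/8}\big(2wk^{-3}+O(w/k)\big)^{2m}.$$

For large $k$ and all $m$, it follows that

$$\pi(B)\le k^{-m}\,\pi(\Omega_+). \tag{8}$$

### C.3 Proof of Theorem 3

Let $f$ be the indicator of $\{T>0\}$. A single flip changes $T$ by one, so every edge on which $f$ changes has an endpoint in $B$. Hence $\mathcal E_G(f)\le\pi(B)$. The moves $x\mapsto x^*$ give $\mathcal E_N(f)\ge q_*\pi(\Omega_+)$. By (4) and (8),

$$\Gamma\ge\big(k\,e^{-8/(\varepsilon k)}\big)^m\ge(k/2)^m$$

for large $k$. $\blacksquare$

### C.4 Proof of Theorem 4

Throughout, $m=k$, so $q_*\ge e^{-8/\varepsilon}$.

**(1) The mass of $\Omega$.** There are $16^m$ assignments of types to the $2m$ groups. Those with at least $m/2$ nonregular groups have total weight at most $16^m\,O(1/k)^{m/2}w^{2m}$.

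In every other assignment, each side has more than $m/2$ regular groups. The majority sign on each side, with ties resolved as $+1$, is therefore carried by more than $m/4$ groups. If the two majority signs differ, the coupling factor is at most $k^{-3m/4}$. These assignments have total weight at most $16^mk^{-3m/4}w^{2m}$.

Suppose both majority signs equal $s$. A regular group of sign $-s$ receives a factor at most $k^{-3}$ from the groups of sign $s$ on the other side. A blank group receives a factor at most $k^{-3/2}$ from the regular groups on the other side. No pair of groups is charged twice. Summing over $s=\pm1$, these assignments have total weight at most

$$2w^{2m}\big(1+k^{-3}+O(k^{-5/2})+O(k^{-2})\big)^{2m}=2w^{2m}\big(1+O(1/k)\big).$$

The first two contributions are $O(w^{2m}/k)$. Thus $\eta:=\pi(\Omega^c)/\pi(\Omega)=O(1/k)$, which proves part 1.

**(2) Symmetry.** Since $\pi$ is constant on $\Omega$, every $\pi$-stationary kernel $P$ and every set $E$ satisfy

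$$\frac1{|\Omega|}\sum_{x\in\Omega}P^t(x,E)\le\frac{\pi(E)}{\pi(\Omega)}. \tag{9}$$

Let $\mathcal G$ be generated by the permutations of pairs within each group and by the complement of all bits. It preserves $U$, so it commutes with $P_N$ and $P_G$. The set $\Omega$ is a single orbit, and $B$ is invariant. For these two kernels and $E\in\{B,\Omega^c\}$, all terms in (9) are equal. The bound then holds for each $x\in\Omega$.

**(3) Local chains are slow.** We have $T=2k$ on $\Omega_+$, and $\pi(T\le0)\ge1/2$ by symmetry. A chain that changes at most $k$ coordinates per step cannot move from $\Omega_+$ to $\{T\le0\}$ without visiting $B$. The same reasoning applies to $\Omega_-$. So for $x\in\Omega$,

$$\|P^t(x,\cdot)-\pi\|_{TV}\ge\frac12-\sum_{j=1}^tP^j(x,B).$$

Part 3 now follows from (8) and (9).

**(4) A shuffle contained in MANA.** Define a symmetric kernel $K$ on $\Omega$ as follows. With probability $1/2$, do nothing. Otherwise, choose one of the $d/2$ pairs uniformly, exchange it with the defect of its group, and apply $x\mapsto x^*$. If the chosen pair is the defect, the exchange has no effect. This kernel commutes with $\mathcal G$.

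Within one group, the exchange is a projection of the star-transposition shuffle, which swaps a marked card with a uniformly chosen one of $n$ cards. Apart from the simple eigenvalue $1$, the spectrum of that shuffle lies in $[-1+2/n,\,1-1/n]$ (Flatto et al., 1985). After averaging over the $2m$ groups, each nontrivial eigenvalue $\xi$ satisfies $|\xi|\le1-2/d$. The map $x\mapsto x^*$ changes only the common sign, so $K$ has eigenvalues $1$, $0$ and $(1\pm\xi)/2$. Hence its nontrivial spectrum lies in $[0,1-1/d]$.

We claim that $P_N\ge\rho K$ on $\Omega\times\Omega$, where $\rho=q_*/k$. There are three kinds of transition to check.

- We have $P_N(x,x^*)=q_*\ge\rho$.
- A nontrivial exchange followed by the sign change has probability $1/d=k^{-7}/4$ under $K$. It flips all active bits but one, and exactly one other bit. By (3), it is proposed with probability $q_*k^{-8}\ge\rho/d$. Its reverse has the same form, so it is always accepted.
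- The proposals that flip all active bits but one, and nothing else, have total probability $4k\,q_*/(\varepsilon k)\ge4q_*$. They land outside $\Omega$, while $P_N(x,\Omega^c)\le\eta$ by step (2). Thus $P_N(x,x)\ge4q_*-\eta\ge\rho$ for large $k$.

**(5) MANA is fast.** We realize MANA as follows. At each visit to $\Omega$, toss an independent coin with heads probability $\rho$. Use $K$ on heads and $(P_N-\rho K)/(1-\rho)$ on tails. Outside $\Omega$, use $P_N$.

Condition on the coin outcomes and on the sequence of $\mathcal G$-orbits visited up to time $t$. All three kernels commute with $\mathcal G$, so the law of the next orbit depends only on the current orbit and the coin. The conditioned process is therefore a time-inhomogeneous Markov chain. Each of its steps maps the uniform law on one orbit to the uniform law on the next.

Consider the $\chi^2$-divergence of the conditioned law from the uniform law on the current orbit. It starts below $2^d$ and never increases. Each use of $K$ multiplies it by at most $(1-1/d)^2$. After $d^2$ uses, it is at most $2^de^{-2d}\le e^{-d}$.

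Let $t\ge d^3$. By step (2), the chain is outside $\Omega$ at any given time with probability at most $\eta$. By Markov's inequality, it tosses at least $t/2$ coins with probability at least $1-2\eta$. The first $\lceil t/2\rceil$ coins yield at least $\rho t/2\ge2d^2$ heads in expectation. By Chebyshev's inequality, they yield at least $d^2$ heads with probability at least $1-2/d^2$.

So with probability at least $1-3\eta-2/d^2$, the kernel $K$ is used at least $d^2$ times and the final orbit is $\Omega$. The uniform law on $\Omega$ is within $\eta$ of $\pi$ in total variation. We conclude that

$$\|P_N^t(x,\cdot)-\pi\|_{TV}\le4\eta+\frac2{d^2}+e^{-d/2}=O(1/k),$$

which proves part 2. $\blacksquare$
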